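# A Short Proof of Stochastic Stability for the Softmax Policy Gradient Diffusion under Self-Play

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Softmax policy gradient (PG) in a symmetric game can be modelled by a diffusion. For this model under self-play, Leung, Hu and Leung give sufficient conditions for a pure evolutionarily stable strategy to be stochastically stable, asymptotically stable and, if it is strictly dominant, globally asymptotically stable. Their conditions compare the learning rate with a threshold that depends on the policy, and the comparison must hold throughout a punctured neighbourhood of the strategy. In this paper, we give a short, self-contained proof of their theorem. Working with the parameters instead of the policy, we obtain the two local statements from a one-line identity. We obtain the global statement from one explicit Lyapunov function and three elementary inequalities. The same function shows that, in this model, strict symmetric Nash equilibria are stochastically asymptotically stable for every constant learning rate, and globally so when the action is strictly dominant.

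**KEYWORDS:** stochastic stability, policy gradient, evolutionary game theory, Lyapunov functions

## 1 INTRODUCTION

A learning agent samples its actions, so its updates fluctuate around their mean. Leung, Hu and Leung [6] describe these fluctuations for softmax policy gradient (PG) by a stochastic differential equation. Their main stability result [6, Theorem 4.5] concerns a pure evolutionarily stable strategy (ESS) under self-play. It gives local stability when the learning rate $\alpha$ stays below a threshold $\alpha_0$ near the strategy, and global stability if the strategy is also strictly dominant.

The route set up in [6] is computational. It evaluates every entry of the covariance of the update, transforms the parameter dynamics into policy dynamics, and invokes three stochastic Lyapunov theorems from [8]. The threshold is then expanded around the equilibrium. (The version of [6] available to us does not include the proof of the theorem, so our comparison is with this route as its main text presents it.)

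In this paper, we prove all three parts of the theorem without these steps. From stochastic analysis, the proof needs only Itô's formula and the convergence of nonnegative supermartingales. For the local parts we use $-\log\pi_i$. This function is implicit in the formula for $\alpha_0$, and we do not claim it as new. The saving comes from differentiating it in the parameters, where the threshold appears at once.

The global part needs another idea, because $-\log\pi_i$ can have positive drift even when action $i$ is strictly dominant. We use a sum of convex functions of the log-odds against action $i$. Each summand bends slowly, which controls the noise at any given learning rate. It is also exactly linear unless its action is much rarer than action $i$, so the exchanges among the more common dominated actions cancel. As a result, the global part holds with no condition on the learning rate, and so does local stability at a strict equilibrium.

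All our results concern the diffusion model with a constant learning rate and baseline. We do not treat the discrete algorithm, or the separate result of [6] on stationary distributions.

## 2 RELATED RESEARCH

**Policy Gradient in Games.** Bernasconi *et al.* [1] relate the mean dynamics of softmax PG to the replicator dynamics. Leung *et al.* [6] add the sampling noise and state the theorem proved here. Russell *et al.* [12] extend this modelling approach to social dilemmas with partner selection.

**Policy Gradient in Bandits.** Mei *et al.* [9] prove almost sure convergence for any constant learning rate when the mean rewards are distinct, and Robertson *et al.* [11] remove that assumption. Liu *et al.* [7] use a barrier argument that avoids ranking the arms, in a discrete model with a shared critic. Lattimore [5] studies the regret of the bandit diffusion.

The work closest to our method is that of Jia and Ouyang [3], also on the bandit diffusion. For small learning rates, they use a Lyapunov function equivalent to $\prod_{k\ne i}(1+C\pi_k/\pi_i)$, which they verify by writing the drift as a sum over pairs of arms and expanding over all subsets of suboptimal arms. For arbitrary learning rates, they use small powers $(\pi_k/\pi_i)^\lambda$ together with a fixed strict ordering of the arms. Our function can be seen as a splice of these two devices, and it shares their pairwise treatment of the drift. It needs neither the subset expansion nor the ordering. The latter matters in a game, where the ranking of the dominated actions changes with the policy.

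**Stochastic Replicator Dynamics.** Relative entropy, which equals $-\log\pi_i$ for a pure strategy, is a classical Lyapunov function in evolutionary game theory; see Imhof [2] for the stochastic setting. Mertikopoulos and Moustakas [10] show that strict equilibria are stable under exponential learning at every noise level. The idea of absorbing the noise by a small exponent already appears there.

## 3 PRELIMINARIES

Throughout, $d\ge2$, $\Delta$ is the probability simplex in $\mathbb R^d$, and $e_1,\dots,e_d$ are its vertices. Neighbourhoods are taken in $\Delta$.

### 3.1 Symmetric Games

A symmetric game is given by a matrix $A\in\mathbb R^{d\times d}$, where $A_{kl}$ is the payoff of action $k$ against action $l$. We write $u=A\pi$ for the vector of payoffs against a policy $\pi$. The pure strategy $e_i$ is

- an *ESS* if $u_i>\pi^\top u$ for all $\pi\ne e_i$ near $e_i$;
- a *strict Nash equilibrium* if $A_{ii}>A_{ki}$ for all $k\ne i$;
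- *strictly dominant* if $A_{il}>A_{kl}$ for all $k\ne i$ and all $l$.

### 3.2 Parameter Dynamics of PG under Self-Play

A parameter $y\in\mathbb R^d$ determines the policy $\pi_k=e^{y_k}/\sum_l e^{y_l}$. Fix a learning rate $\alpha>0$ and a baseline $b\in\mathbb R$. Under self-play, two actions $I,J$ are drawn independently from $\pi$, and the sampled gradient is
$$g=(A_{IJ}-b)(e_I-\pi).$$
Let $m=\mathbb E[g]$ and $\Psi=\operatorname{Cov}(g)$. Both are polynomials in $\pi$. The model of [6, equation (6)] is
$$dy=\alpha m\,dt+\alpha\sqrt{\Psi}\,dW_t. \tag{1}$$
Its coefficients are bounded and continuous, so weak solutions exist for all time [4, Section 5.4]. Our arguments apply to any solution with a given starting point $y(0)\in\mathbb R^d$. The generator is
$$LV=\alpha\,m^\top\nabla V+\frac{\alpha^2}{2}\operatorname{tr}(\Psi\nabla^2V),$$
where all derivatives are taken in $y$.

Put $R=\max_{k,l}|A_{kl}-b|$. Directly from the definitions,
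$$m_k=\sum_l\pi_k\pi_l(u_k-u_l),\qquad |u_k-u_l|\le2R,\qquad \Psi_{kk}\le R^2\pi_k(1-\pi_k). \tag{2}$$
The last bound holds because $|g_k|\le R\,|\mathbf 1_{I=k}-\pi_k|$.

## 4 THE STOCHASTIC STABILITY OF POLICY GRADIENT

In this section, we first prove the stability criterion that we need. We then state the theorem of [6] and a strengthening for strict equilibria, and prove both.

### 4.1 A Stability Criterion

**Definition 4.1.** *Under (1), the strategy $e_i$ is*

i. stochastically stable *(SS) if, for every neighbourhood $U$ of $e_i$, the probability that $\pi(t)\in U$ for all $t\ge0$ tends to $1$ as $\pi(0)\to e_i$;*

ii. stochastically asymptotically stable *(SAS) if it is SS and $\Pr\{\pi(t)\to e_i\}$ tends to $1$ as $\pi(0)\to e_i$;*

iii. globally stochastically asymptotically stable *(GSAS) if it is SS and $\pi(t)\to e_i$ almost surely for every $y(0)\in\mathbb R^d$.*

The following lemma is the classical Lyapunov argument (compare [8, Section 4.2]), which we prove in full. Let $\Delta_i=\{\pi\in\Delta:\pi_i>0\}$.

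**Lemma 4.2.** *Let $V:\Delta_i\to[0,\infty)$ be continuous, vanish exactly at $e_i$, tend to $\infty$ as $\pi_i\to0$, and be $C^2$ as a function of $y$. Let $\mathcal O$ be a neighbourhood of $e_i$, and let $h\ge0$ be continuous on $\mathcal O\cap\Delta_i$. Suppose that $LV\le-h$ whenever $\pi(y)\in\mathcal O$.*

*Then $e_i$ is SS. If $h>0$ away from $e_i$, then $e_i$ is SAS. If in addition $\mathcal O=\Delta$, then $e_i$ is GSAS.*

*Proof.* The sets $\{V\le r\}$ are compact and shrink to $\{e_i\}$ as $r\downarrow0$, so every neighbourhood of $e_i$ contains one of them. Take $r>0$ with $\{V\le r\}\subset\mathcal O$, and suppose that $V(\pi(0))<r$. Let $\tau$ be the first time at which $V=r$. By Itô's formula,
$$V(\pi(t\wedge\tau))+\int_0^{t\wedge\tau}h(\pi(s))\,ds$$
is a nonnegative local supermartingale. It is therefore a supermartingale, and it has a finite limit almost surely. Taking expectations gives $\Pr\{\tau<\infty\}\le V(\pi(0))/r$, which proves SS.

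On $\{\tau=\infty\}$, the integral converges, and so $V(\pi(t))$ has a limit $v$. Suppose that $h>0$ away from $e_i$. If $v>0$, the policy eventually stays in the compact set $\{v/2\le V\le r\}$, where $h$ has a positive minimum, and the integral diverges. Thus $v=0$, and
$$\Pr\{\pi(t)\to e_i\}\ge1-V(\pi(0))/r.$$
This proves SAS. If $\mathcal O=\Delta$, let $r\to\infty$. ∎

### 4.2 Stability of Pure Strategies

The threshold in [6, equation (8)] is $\alpha_0(\pi)=2N(\pi)/D(\pi)$, where
$$
\begin{aligned}
N&=\pi_i(u_i-\pi^\top u)-\sum_k\pi_k^2(u_k-\pi^\top u)=(e_i-\pi)^\top m,\\
D&=\sum_k\pi_k\Psi_{kk}-\pi^\top\Psi\pi=\operatorname{tr}\big(\Psi(\operatorname{diag}\pi-\pi\pi^\top)\big).
\end{aligned}
$$
Here $D\ge0$, since it is the trace of a product of two covariance matrices.

In [6], the argument of $\alpha_0$ ranges over a neighbourhood $\mathcal O$ of $e_i$. Accordingly, "$\alpha\le\alpha_0$" means that $\alpha D\le2N$ throughout $\mathcal O\setminus\{e_i\}$, and "$\alpha<\alpha_0$" means that this inequality is strict there. The neighbourhood may be arbitrarily small, even in part (iii) below. Section 5.2 shows that a comparison at a single policy would not suffice.

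**Theorem 4.3** (Leung, Hu and Leung [6, Theorem 4.5]). *Let $e_i$ be an ESS, and consider the dynamics (1).*

i. *If $\alpha\le\alpha_0$, then $e_i$ is SS.*

ii. *If $\alpha<\alpha_0$, then $e_i$ is SAS.*

iii. *If $\alpha<\alpha_0$ and $e_i$ is strictly dominant, then $e_i$ is GSAS.*

Part (iii) is contained in the following stronger statement.

**Theorem 4.4.** *Consider the dynamics (1) with any $\alpha>0$ and any $b\in\mathbb R$. If $e_i$ is a strict Nash equilibrium, then it is SAS. If $e_i$ is strictly dominant, then it is GSAS.*

### 4.3 Proof of Theorem 4.3 (i) and (ii)

The function $V=-\log\pi_i=\log\sum_l e^{y_l}-y_i$ has gradient $\pi-e_i$ and Hessian $\operatorname{diag}\pi-\pi\pi^\top$. Hence
$$LV=-\frac{\alpha}{2}\,(2N-\alpha D). \tag{3}$$
Apply Lemma 4.2 with $h=\frac\alpha2(2N-\alpha D)$. ∎

### 4.4 Proof of Theorem 4.4 and Theorem 4.3 (iii)

By strictness and continuity, there are $\delta\in(0,2R]$ and a neighbourhood $\mathcal O$ of $e_i$ on which
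$$u_i-u_k\ge\delta\quad\text{for all }k\ne i. \tag{4}$$
If $e_i$ is strictly dominant, we take $\mathcal O=\Delta$. Define
$$f(z)=\begin{cases}(2-z)e^z,&z\le0,\\ 2+z,&z\ge0.\end{cases}$$
For $z\le0$ we have $f'(z)=(1-z)e^z$ and $f''(z)=-ze^z$. Thus $f$ is positive and $C^2$, both $f$ and $f'$ tend to $0$ at $-\infty$, and
$$0<f'\le1,\qquad 0\le f''\le f'.$$
Set $C=6Rd/\delta\ge1$ and $\lambda=\delta/(9\alpha R^2)$. Our Lyapunov function is
$$V=\sum_{k\ne i}f(z_k),\qquad z_k=\lambda\log\frac{C\pi_k}{\pi_i}=\lambda(y_k-y_i+\log C). \tag{5}$$
Write $s_k=f'(z_k)$ and $Q=\pi_i(1-\pi_i)\sum_{k\ne i}s_k$. Both $V$ and $Q$ extend continuously to $\Delta_i$, where they vanish exactly at $e_i$. Moreover, $V\to\infty$ as $\pi_i\to0$. Since each $z_k$ is affine in $y$,
$$\frac{LV}{\alpha\lambda}=-m_i\sum_{k\ne i}s_k+\sum_{k\ne i}s_km_k+\frac{\alpha\lambda}{2}\sum_{k\ne i}f''(z_k)\operatorname{Var}(g_k-g_i). \tag{6}$$
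We bound the three terms for $\pi\in\mathcal O$. The key fact is that $s_k=1$ and $f''(z_k)=0$ unless $\pi_k<\pi_i/C$.

*The drift of action $i$.* By (2) and (4), $m_i\ge\delta\pi_i(1-\pi_i)$. The first term is therefore at most $-\delta Q$.

*The drift of the other actions.* Insert the formula (2) for $m_k$. The terms with $l=i$ are negative by (4). Pairing $(k,l)$ with $(l,k)$ in the remaining terms gives
$$\sum_{k\ne i}s_km_k\le\sum_{\substack{k,l\ne i\\ s_k>s_l}}(s_k-s_l)\,\pi_k\pi_l\,(u_k-u_l).$$
In each summand $s_l<1$, so $\pi_l<\pi_i/C$. As $\pi_k\le1-\pi_i$, the summand is at most $2Rs_k\pi_i(1-\pi_i)/C$. There are at most $d$ values of $l$ for each $k$, so the second term is at most $2RdQ/C=\delta Q/3$.

*The noise.* If $f''(z_k)\ne0$, then $\pi_k\le\min(\pi_i,1-\pi_i)\le2\pi_i(1-\pi_i)$. In that case (2) gives
$$\operatorname{Var}(g_k-g_i)\le2\Psi_{kk}+2\Psi_{ii}\le6R^2\pi_i(1-\pi_i).$$
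Since $f''(z_k)\le s_k$, the third term is at most $3\alpha\lambda R^2Q=\delta Q/3$.

Adding the three bounds yields $LV\le-\alpha\lambda\delta Q/3$ on $\mathcal O$. Lemma 4.2 with $h=\alpha\lambda\delta Q/3$ completes the proof. ∎

## 5 DISCUSSIONS ON THE THRESHOLD

In this section, we examine the role of $\alpha_0$. Nothing here is needed for the proofs above.

### 5.1 Expansion near the Equilibrium

Equation (8) of [6] also lists an expansion of the exact ratio $2N/D$. For completeness, we derive it. Put $x=1-\pi_i$ and $v_k=e_k-e_i$, and let all sums run over $k\ne i$. Up to errors $O(x^2)$, the definition of $g$ gives
$$m\approx-\sum_k\pi_k(A_{ii}-A_{ki})v_k,\qquad \Psi\approx\sum_k\pi_k(A_{ki}-b)^2v_kv_k^\top,$$
and likewise $\operatorname{diag}\pi-\pi\pi^\top\approx\sum_k\pi_kv_kv_k^\top$. Since $\pi-e_i=\sum_k\pi_kv_k$ and $v_k^\top v_l=1+\mathbf 1_{k=l}$, we obtain
$$
\begin{aligned}
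N&=\sum_k\pi_k(x+\pi_k)(A_{ii}-A_{ki})+O(x^3),\\
D&=\sum_k\pi_k(x+3\pi_k)(A_{ki}-b)^2+O(x^3).
\end{aligned} \tag{7}
$$
This agrees with the printed expansion after two corrections to its denominator: $\pi_{0d}$ should read $\pi_{0i}$, and the coefficient $-2$ should be $+2$. The exact expression for $\alpha_0$ is unaffected.

### 5.2 Examples

**Prisoner's Dilemma and Stag Hunt.** In the games used in [6], defection is strictly dominant in the Prisoner's Dilemma, and both pure equilibria of the Stag Hunt are strict. By Theorem 4.4, under (1) the former is GSAS and the latter are SAS, whatever the learning rate and baseline.

**The global statement needs a second function.** Let $d=3$ and $i=1$, and let the rows of $A$ be constant, with values $2,1,0$. Then $e_1$ is strictly dominant, and (7) shows that $\alpha<\alpha_0$ holds near $e_1$ for small $\alpha$. However, $N=-3/32$ at $\pi=(0,\frac34,\frac14)$. By (3), $-\log\pi_1$ has positive drift at nearby interior policies for every $\alpha>0$, so it is not a global Lyapunov function.

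**A non-strict ESS can be unstable.** Take
$$A=\begin{bmatrix}1&1\\1&0\end{bmatrix},\qquad b=0,\qquad i=1.$$
Then $u_1-\pi^\top u=\pi_2^2$, so $e_1$ is an ESS. The process $z=y_1-y_2$ is a one-dimensional diffusion with drift $\mu=2\alpha\pi_1\pi_2^2$ and variance rate $\sigma^2=4\alpha^2\Psi_{11}$, where
$$\Psi_{11}=\pi_1\pi_2(\pi_2+\pi_1^2-\pi_1\pi_2^3)>0.$$
Let $p$ be its scale function, defined by $p(0)=0$ and $p'(z)=\exp(-\int_0^z2\mu/\sigma^2)$. From $z(0)\in(0,M)$, the process leaves $(0,M)$ almost surely, and it exits at $M$ with probability $p(z(0))/p(M)$ [4, Section 5.5]. Since $\mu/\sigma^2=O(e^{-z})$ as $z\to\infty$, we have $p(M)\to\infty$. Hence the policy reaches $(\frac12,\frac12)$ almost surely, and $e_1$ is not SS for any $\alpha>0$.

Thus strictness cannot be replaced by the ESS property in Theorem 4.4. Moreover, $\alpha_0=\pi_2^2/\Psi_{11}$ is positive at every interior policy of this game, although it tends to $0$ at $e_1$. The hypothesis of Theorem 4.3 therefore cannot be read as a comparison at one policy.

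## 6 CONCLUSIONS

In this paper, we have proved the stability theorem of Leung, Hu and Leung for the self-play PG diffusion from one supermartingale lemma, the identity (3) and the three bounds on (6). The proof also shows that the threshold on the learning rate is unnecessary at strict equilibria. Natural next steps are to adapt the function (5) to the discrete algorithm and to games with several states.
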